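# How Much Extra Green Energy Does an Online Scheduler Need? Nearly Tight Bounds under an Exact Forecast

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a clairvoyant scheduler can run a data center's whole workload on green energy. We ask by what factor the green supply must be enlarged before an online scheduler can do the same. Jobs are parallel and non-preemptive, with lengths at most $P$ and windows of at most $W$ slots. We assume that machines are plentiful and that a job's start time need not be fixed on arrival. With an exact forecast of $2W$ slots, a deterministic algorithm needs a factor of $O(\log P+\log\log W)$ for any supply profile, whereas known techniques give $O(\log W)$. Every online algorithm, randomized or not, needs $\Omega(\log P+\log\log W/\log\log\log W)$. If the forecast covers only $W/2$ slots and $W\ge 100P^4$, the required factor rises to $\Omega(P\log W/\log(P\log W))$. On arbitrary workloads, a further $O(\log 2P)$ factor and an additive $O(\log(\kappa/\varepsilon))$ bring the electricity bill plus forgone revenue within $1+\varepsilon$ of the unaugmented optimum, where $\kappa$ is the spread of prices. This last algorithm solves NP-hard subproblems.

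## I. Introduction

A green data center draws free renewable energy when it is available and buys brown energy from the grid otherwise. Its scheduler tries to fit jobs under a fluctuating supply curve without knowing which jobs will come next. Wang, Zhang, Yang and Li [1] modeled this task as the revenue management problem GDC-RM and studied the online algorithms First-Fit, Best-Fit and Random-Fit. They also proposed *green energy augmentation*, in which the online algorithm receives $\alpha$ times the adversary's green supply. For a fixed set of machines, they stated that no $\alpha$ brings the competitive ratio down to 1.

We study the same augmentation when energy is the only scarce resource, and ask: *how large must $\alpha$ be for an online scheduler to avoid brown energy whenever a clairvoyant scheduler can?* This is the sizing question for an operator who promises fully renewable service. Its difficulty is that a larger solar array still produces nothing at night. Augmentation raises the supply curve but does not lengthen the periods in which a job can run.

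Table I summarizes the answer. Its first row follows from known techniques, and the other rows contain our main results. The two bounds in the last row differ by a factor of at most $O(\log\log\log W)$. They match whenever $P\ge(\log W)^c$ for a fixed $c>0$.

**Table I. Required augmentation, for job lengths at most $P$ and windows at most $W$**

| Start times | Exact forecast | Necessary | Sufficient |
|---|---|---|---|
| fixed on arrival | at least $2W$ slots | $\Omega(\log W)$ | $O(\log W)$ |
| deferred | at most $W/2$ slots, with $W\ge100P^4$ | $\Omega\big(\frac{P\log W}{\log(P\log W)}\big)$ | not studied |
| deferred | at least $2W$ slots | $\Omega\big(\log P+\frac{\log\log W}{\log\log\log W}\big)$ | $O(\log P+\log\log W)$ |

Section III extends the upper bound, with a larger factor, to workloads on which the optimum itself buys brown energy or rejects jobs.

### A. Problem formulation

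*Machine resources.* Time consists of slots $t=0,1,2,\dots$. A busy machine uses one unit of energy per slot. Unlike [1], we place no limit on the number of machines, for either the algorithm or the adversary.

*Job requests.* An instance has finitely many jobs. Job $j$ has an integer release time $r_j$, deadline $d_j$, length $p_j\ge1$ and width $q_j\ge1$. It needs $q_j$ machines throughout one *placement*, which is an interval $[s,s+p_j)$ inside its *window* $[r_j,d_j)$. Its *area* is $w_j=p_jq_j$. We assume $p_j\le P$ and $p_j\le d_j-r_j\le W$, for known integers $P$ and $W\ge\max\{P,16\}$. If every job demands service quality at least $L$ in the sense of [1], then windows have length at most $P/L$.

*Revenue and energy costs.* Completing $j$ earns $\beta w_j$. Slot $t$ supplies $g(t)\in\mathbb Z_{\ge0}$ units of green energy, which cannot be stored. The *load* of a slot is the total width running in it. Load above the green supply costs $B_t$ per unit. We scale prices so that $\beta$ and all $B_t$ lie in a known range $[1,\kappa]$.

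*Information.* At slot $t$, an algorithm with *forecast* $F$ knows the jobs released so far and the exact supplies and prices of all slots before $t+F$. It then chooses which jobs start at $t$. This is our second departure from [1], whose algorithms place each job on arrival.

*Objective.* The *loss* of a schedule is its brown energy bill plus the revenue of the jobs it does not complete. Net profit equals the total offered revenue minus the loss. The offline optimum OPT has supply $g$, and the online algorithm has supply $\alpha g$. Logarithms are binary.

### B. Related work

GreenSlot [2] schedules batch jobs using a solar forecast, and [1], [3] apply competitive analysis to that setting. Later work treats non-preemptive throughput under time-varying capacity [4] and offline preemptive scheduling under time-varying carbon costs [5]. We know of no earlier study of the augmentation needed to finish *all* jobs online under a varying supply.

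For a constant supply, our question is a form of online machine minimization. Saha [6] showed that the non-preemptive problem has competitive ratio $\Theta(\log P)$. Liu, Liu and Wong [7] obtained the same order for the peak load of jobs with arbitrary widths, and a constant ratio when lengths are equal. The $\log P$ term in our lower bound is Saha's. Our second term shows that no constant suffices once the supply varies, even for unit lengths.

For a varying supply, the best bound we know from earlier work comes from online routing. The exponential prices of Aspnes et al. [8], with slots as edges and placements as routes, give $O(\log W)$ once time is cut into epochs as in [9]. We improve the dependence on $W$ exponentially.

Our algorithm builds on those prices and epochs. It also uses bottleneck classes, familiar from unsplittable flow on paths [10], and shelf packing [11]. Its additive price term resembles the fixed-share update [12], and its use of alternate layers of a hierarchy was suggested by tree-partitions of graphs [13].

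## II. Online Algorithms

We first show the limits of two restricted kinds of scheduler. We then present our algorithm and a nearly matching lower bound.

**Definition 1.** An instance is *green* if all of its jobs can be scheduled with load at most $g(t)$ in every slot. An online algorithm is *$\alpha$-green* if, on every green instance, it completes all jobs with load at most $\alpha g(t)$ in every slot.

An $\alpha$-green algorithm earns the optimal net profit on green instances. Conversely, any algorithm whose loss is at most a finite multiple of OPT's loss must be $\alpha$-green. In the lower bounds we round $\alpha$ up to an integer and consider deterministic algorithms. Corollary 1 extends them to randomized ones.

### A. Limits of immediate placement and of short forecasts

The first bound covers algorithms such as First-Fit, Best-Fit and Random-Fit. Its proof is the standard halving argument for online assignment [14].

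**Theorem 1.** *An $\alpha$-green algorithm that fixes each job's placement before seeing the next job has $\alpha\ge\frac12\lfloor\log W\rfloor$, whatever its forecast.*

*Proof.* Let $g\equiv1$, and let $I$ be an interval of $2^{\lfloor\log W\rfloor}$ slots. Release $|I|/2$ jobs of length and width 1 with window $I$. Replace $I$ by its more heavily loaded half, and repeat until $|I|=1$. Each round raises the average load on $I$ by at least $1/2$. OPT runs each batch in the discarded half. ∎

Deferring decisions is not enough if the forecast ends well before the deadlines.

**Theorem 2.** *If $W\ge100P^4$, every $\alpha$-green algorithm with forecast at most $W/2$ has $\alpha=\Omega\big(P\log W/\log(P\log W)\big)$.*

*Proof.* Put $\omega=2\alpha$, and let $V=\omega^m$ be the largest power of $\omega$ not exceeding $\sqrt W$. For each $P/2<p\le P$ and $0\le i\le m$, class $(p,i)$ consists of $V/\omega^i$ jobs of length $p$ and width $\omega^i$. All jobs are released at time 0.

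The supply is $V$ on $[0,P)$ and zero for the next $\lfloor W/2\rfloor$ slots. One *region* per class follows, in lexicographic order. Region $(p,i)$ has $V/\omega^i$ runs of $p$ slots with supply $\omega^i$, each followed by one slot of zero supply. Each class is due at the end of its region. All windows have length at most $P+W/2+4P^2V\le W$.

The adversary sets the supply of one region to zero. The instance remains green, since that class can run in $[0,P)$ and every other class can run in its own region.

A job of the affected class fits in no earlier region. The runs there are either too short or, even after augmentation, too low. So the whole class must run inside $[0,P)$. During these slots the algorithm cannot see which region is affected, and it must therefore run every class there. All these jobs cover slot $\lfloor P/2\rfloor$, which gives
$$\alpha\ge\lceil P/2\rceil(m+1)\ge\frac{P\log W}{4\log(2\alpha)}.$$
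The bound follows. ∎

### B. Deterministic algorithm Pool-Fit

**Theorem 3.** *There is a deterministic $\alpha$-green algorithm with forecast $2W$ and $\alpha=O(\log P+\log\log W)$.*

Exponential prices lose the logarithm of the number of competing resources. We reduce that number from about $W$ to a polynomial in $P\log W$. On arrival, a job may commit only to a stretch of time and to the shape of the supply run that it will use. The actual run is chosen later. Throughout this subsection the instance is green.

*Epochs.* The jobs released in $[eW,(e+1)W)$ form epoch $e$. Their windows lie in $[eW,(e+2)W)$, where the supply is known at time $eW$. We treat each epoch separately and shift its range to $[0,T)$, with $T=2W$ and $g=0$ outside this range. Put $\Delta=\lceil\log T\rceil$.

*Levels.* A placement of $j$ is *legal* if the minimum of $g$ on it is at least $q_j$. Its *level* is the integer $k$ for which this minimum lies in $[2^k,2^{k+1})$. Let $k_j$ be the highest level of a legal placement of $j$, and put $j$ in *group* $\lfloor k_j/\Delta\rfloor$. The levels of group $\gamma$ are the integers $k\ge0$ with $(\gamma-1)\Delta\le k<(\gamma+1)\Delta$.

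**Lemma 1.** *The jobs of a group have legal placements at the levels of that group such that, for every $k$, those of level $k$ have load at most $5\cdot2^k$ in every slot.*

*Proof.* Start from OPT's schedule. A level-$k$ placement covering slot $t$ contains a slot with $g<2^{k+1}$. It therefore contains the nearest such slot at or before $t$, or the nearest one at or after $t$. Hence these placements have total width at most $4\cdot2^k$.

Now move each job $j$ whose level is below $(\gamma-1)\Delta$ to a legal placement of level $k_j\ge\gamma\Delta$. Each moved job previously covered a slot with $g<2^{(\gamma-1)\Delta}$. Their total width is thus at most $T2^{(\gamma-1)\Delta}\le2^{\gamma\Delta}$. They add at most $2^k$ to any level $k$ that receives them. ∎

We call these the *reference placements*. They are used only in the analysis.

Groups are also treated separately, so fix one group and consider only its levels. We will give each job a level $k$ and run it in slots with $g\ge2^k$, so that the jobs of level $k$ have load at most $\Lambda2^k$ for a suitable $\Lambda$. A slot serves at most two epochs, and a level serves at most two groups. The total load at $t$ will then be at most
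$$4\Lambda\sum_{k\ge0:\,2^k\le g(t)}2^k\le8\Lambda g(t).\tag{1}$$

*Blocks.* For $0\le c<\lceil T/P\rceil$, *block* $c$ consists of the slots $[cP,(c+2)P)$. Each slot lies in at most two blocks. For job $j$ put
$$a_j=\lfloor r_j/P\rfloor,\qquad b_j=\max\{a_j,\lceil d_j/P\rceil-2\}.$$
A placement of $j$ starting at $s$ is contained in its *home block* $\min\{\lfloor s/P\rfloor,b_j\}$, whose index lies in $[a_j,b_j]$. Every block $c$ with $a_j<c<b_j$ lies entirely inside the window of $j$.

*Holes.* A *hole* of *type* $i=(h,k)$ in block $c$ is a run of exactly $h$ slots with $g\ge2^k$ that is maximal within the block. Holes of different blocks are regarded as distinct. There are at most $K=4P\Delta$ types, and at most $2T$ holes of each type. The *size* of a type-$i$ hole is $\sigma_i=h2^k$. For a set $Q$ of blocks, let $\mu_i(Q)$ be the total size of its type-$i$ holes.

Job $j$ *fits* type $i=(h,k)$ if $p_j\le h$ and $q_j<2^{k+1}$, in which case $w_j\le2\sigma_i$. The reference placement of $j$ lies in one hole of its level in its home block. This is the *reference hole* of $j$, and $j$ fits its type. By Lemma 1, the jobs with a given reference hole of type $i$ have total area at most $5\sigma_i$.

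*The forest.* We define sets of blocks $\emptyset=X_0\subseteq X_1\subseteq\cdots$. A *gap* of $X_\ell$ is a maximal nonempty interval of blocks outside $X_\ell$. To obtain $X_{\ell+1}$, add the following blocks from every gap of $X_\ell$:

- a middle block of the gap;
- for each type, the blocks containing the gap's holes of that type numbered $1,2,4,8,\dots$, counted from the left and also from the right.

Here holes are ordered by block, and then by position within the block. Each gap contributes at most $N=1+2K(\Delta+2)$ blocks. Gap lengths at least halve at each step, so $X_{\Delta+1}$ contains all blocks.

The *rank* of $j$ is the least $\ell$ for which $[a_j,b_j]$ meets $X_\ell$. The gap of $X_{\ell-1}$ containing $[a_j,b_j]$ is the *node of $j$*. We treat odd and even ranks separately, so fix one parity.

The *nodes* are the gaps of $X_{\ell-1}$ for all $\ell\ge1$ of this parity. The children of such a node $G$ are the gaps of $X_{\ell+1}$ inside $G$, which are again nodes, and the blocks of $X_{\ell+1}\cap G$, which are *leaves*. The children partition $G$, and there are at most $(2N+1)^2$ of them. A one-block node and its only leaf are distinct vertices. The resulting forest has at most $\Delta$ generations of nodes. We write $Q\preceq Q'$ if $Q$ equals or descends from $Q'$.

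*Resources.* There are two kinds of resource.

- For each vertex $Q$ and type $i$ with $\mu_i(Q)>0$, the *pool* $(i,Q)$ has capacity $\mu_i(Q)$.
- For each leaf $c$, level $k$, and slot $t$ of block $c$ with $g(t)\ge2^k$, the *cell* $(c,k,t)$ has capacity $2^k$.

A node *owns* the pools and cells of its children. It owns at most $R=2K(2N+1)^2$ resources.

*Options.* A job $j$ with node $G$ has two kinds of option.

- It may take a legal placement of level $k$ whose home block $c$ is a leaf child of $G$. This uses $q_j$ units of the cell $(c,k,t)$ for every slot $t$ of the placement.
- It may join a pool $(i,Q)$, where $Q$ is a child of $G$ lying strictly between $a_j$ and $b_j$, and $j$ fits type $i$. This uses $w_j$ units of the pool.

An option uses at most twice the capacity of any resource. Call a nonnegative function $z$ on resources *$C$-bounded* if $z(v)\le C\operatorname{cap}(v)$ for every cell $v$, and
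$$\sum_{Q'\preceq Q}z(i,Q')\le C\mu_i(Q)\quad\text{for every pool }(i,Q).$$

**Lemma 2.** *One can choose an option for every job so that the total usage is $25$-bounded.*

*Proof.* Let $j$ have rank $\ell$, and let its reference hole have type $i$ and lie in block $c$. If $c\in X_{\ell+1}$, choose the reference placement. By Lemma 1, these choices use at most five times the capacity of each cell.

Otherwise, let $G'$ be the gap of $X_\ell$ containing $c$, and pick $x\in X_\ell\cap[a_j,b_j]$. Number the type-$i$ holes of $G'$ from the end facing $x$. Since $c\notin X_{\ell+1}$, the number $m$ of the reference hole satisfies $2^u<m<2^{u+1}$ for some $u$. Let $Q$ be the child of the node of $j$ that contains hole number $\lceil m/2\rceil\le2^u$.

Hole number $2^u$ lies in a block of $X_{\ell+1}$ strictly between $x$ and $c$. Hence all of $Q$ lies strictly between $x$ and $c$, and so strictly between $a_j$ and $b_j$. We choose the pool $(i,Q)$ for $j$.

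Now fix a pool $(i,Q)$. The jobs sent to it have the parent of $Q$ as their node, so they share one rank. Each hole of $Q$ is the image of at most two reference holes under each of the two numberings. These jobs therefore have area at most $20\mu_i(Q)$. A job sent to a type-$i$ pool strictly below $Q$ has $[a_j,b_j]\subseteq Q$, so its reference hole is a type-$i$ hole of $Q$. Such jobs have area at most $5\mu_i(Q)$. ∎

We can now state the algorithm. Put
$$\theta=\frac1{4R\Delta},\qquad A=200\ln\frac2\theta=O(\log P+\log\log W).$$

> **Algorithm 1: Pool-Fit** (for one epoch, group and parity)
>
> Each resource $v$ has a unit price $y(v)$. The pools of the roots have price 1. In each slot, perform these steps in order.
>
> 1. *Open* every node $G$ whose first block begins now, parents before children. Let $\Phi(G)=\sum_i y(i,G)\mu_i(G)$. Give each pool $(i,Q)$ owned by $G$ the price $y(i,G)+\theta\Phi(G)/\mu_i(Q)$. Give each cell $v$ owned by $G$ the price $\theta\Phi(G)/\operatorname{cap}(v)$.
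> 2. Give each newly released job, in turn, its option of least total price. If it uses $x$ units of a resource $v$, multiply $y(v)$ by $1+x/(100\operatorname{cap}(v))$.
> 3. If a block $c$ begins now, fill its holes one at a time. A type-$i$ hole takes waiting jobs from the pools $(i,Q)$ with $c\in Q$, deepest pool first, until it has area at least $A\sigma_i$ or no such job remains. Sort the jobs taken by nonincreasing width. Lay them end to end on shelves as long as the hole, starting a new shelf whenever the next job does not fit. Run the shelves in parallel during the hole.

The timing is consistent. The node of $j$ is open by slot $a_jP\le r_j$. If $j$ joins a pool $(i,Q)$, then $r_j<(a_j+1)P$, so $j$ arrives before the first block of $Q$ begins. Consequently, **the prices $y(i,G)$ are already final when $G$ is opened.**

**Lemma 3.** *The usage $U$ produced by Pool-Fit is $A$-bounded.*

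*Proof.* Here $y$ denotes final prices. Fix a node $G$. Let $\mathcal R$ be the set of resources owned by nodes $G'\preceq G$. For a cell $v\in\mathcal R$ put $\delta(v)=y(v)$. For a pool $(i,Q)$ owned by $G'$ put $\delta(i,Q)=y(i,Q)-y(i,G')\ge0$. Let
$$E=\sum_{v\in\mathcal R}\delta(v)\operatorname{cap}(v).$$
We first show that $E\le\Phi(G)$.

For $Q\preceq G$ we have $y(i,Q)=y(i,G)+\sum_{Q\preceq Q'\prec G}\delta(i,Q')$. Let $z$ be $C$-bounded and supported on $\mathcal R$ and the pools $(i,G)$. Substituting and exchanging the order of summation gives
$$\sum_v z(v)y(v)\le C\,(\Phi(G)+E).\tag{2}$$
If $\mathcal Q$ is a set of pairwise incomparable vertices $Q\preceq G$, the capacities of their pools form a 1-bounded function. Hence
$$\sum_{Q\in\mathcal Q}\sum_i y(i,Q)\mu_i(Q)\le\Phi(G)+E.\tag{3}$$

Two kinds of event contribute to $E$.

- Opening a node $G'\preceq G$ contributes at most $\theta R\,\Phi(G')$. By (3), applied to each generation, these contributions total at most $\theta R\Delta(\Phi(G)+E)=\frac14(\Phi(G)+E)$.
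- A job whose node is $\preceq G$ contributes exactly $1/100$ of the price of its chosen option. Prices only rise, so this price is at most the final price of its option from Lemma 2. By (2), these contributions total at most $\frac{25}{100}(\Phi(G)+E)$.

Thus $E\le\frac12(\Phi(G)+E)$, which gives $E\le\Phi(G)$.

We now bound the usage of the resources owned by $G$. If there are any, then $G$ contains a hole and $\Phi(G)>0$. Since $1+x/100\ge e^{x/200}$ for $0\le x\le2$, the final price of any resource $v$ is at least its initial price times $\exp\big(U(v)/(200\operatorname{cap}(v))\big)$.

For a cell $v$ owned by $G$, this yields
$$\theta\Phi(G)\exp\Big(\frac{U(v)}{200\operatorname{cap}(v)}\Big)\le y(v)\operatorname{cap}(v)\le E\le\Phi(G).$$
Hence $U(v)\le A\operatorname{cap}(v)$.

For a pool $(i,Q)$ owned by $G$, recall that each pool starts from at least the final price of its parent pool. So every leaf $c\preceq Q$ with $\mu_i(c)>0$ satisfies
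$$y(i,c)\ge\frac{\theta\Phi(G)}{\mu_i(Q)}\exp\Big(\frac1{200}\sum_{c\preceq Q'\preceq Q}\frac{U(i,Q')}{\mu_i(Q')}\Big).$$
Let $V=\sum_{Q'\preceq Q}U(i,Q')$. The leaves below any vertex partition it. Thus, when leaf $c$ has weight $\mu_i(c)/\mu_i(Q)$, the sum in the exponent has mean $V/\mu_i(Q)$. Jensen's inequality and (3) give
$$\theta\Phi(G)\exp\Big(\frac{V}{200\mu_i(Q)}\Big)\le\sum_{\text{leaves }c\preceq Q}y(i,c)\mu_i(c)\le2\Phi(G).$$
Hence $V\le A\mu_i(Q)$. No job joins the pool of a root, so the bound for a root follows by summing over its children. ∎

*Proof of Theorem 3.* Every job has an option by Lemma 2. Suppose that a job in pool $(i,Q)$ is never taken by a hole. It is waiting whenever a type-$i$ hole of $Q$ is filled. Each such hole therefore takes area at least $A\sigma_i$ from pools $(i,Q')$ with $Q'\preceq Q$. Counting the remaining job, these pools received more than $A\mu_i(Q)$, which contradicts Lemma 3. So every pooled job is taken. It fits its hole, and the hole lies inside its window.

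A hole of type $i=(h,k)$ receives area at most $(A+2)\sigma_i$. Define the width of a shelf as the width of its first job. The first shelf has width below $2^{k+1}$. For any later shelf, $h$ times its width is at most the area of its first job plus the area of the preceding shelf. Summing over the shelves, the load of the hole is at most
$$2^{k+1}+2(A+2)\sigma_i/h=(2A+6)2^k.$$

Within one block, a slot lies in at most one hole and one cell of level $k$. The cell has load at most $A2^k$. There are two parities and at most two blocks per slot, so (1) holds with $\Lambda=4(3A+6)$. Thus $\alpha=O(A)=O(\log P+\log\log W)$. ∎

### C. A lower bound for all online algorithms

**Theorem 4.** *Every $\alpha$-green algorithm, even with an unlimited forecast, has*
$$\alpha=\Omega\Big(\log P+\frac{\log\log W}{\log\log\log W}\Big).$$
*The second term is needed even when all jobs have length 1 and width at most $W$.*

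*Proof.* We prove the two terms separately. The first is due to Saha [6], and we recall the argument. Assume $P\ge3$, and let $k$ be the largest integer with $3\cdot4^k\le P$. Take $g\equiv1$. For $u=k,k-1,\dots,0$, job $u$ has width 1, length $4^u$ and a window of $3\cdot4^u$ slots. Job $k$ is released at time 0. When the algorithm starts job $u\ge1$ at slot $s$, release job $u-1$ at $s+1$. Its window lies inside $[s,s+4^u)$. All $k+1$ jobs eventually run together, so $\alpha\ge k+1$. OPT runs job $u$ on a side of $[s,s+4^u)$ that has room for it.

For the second term, put
$$\omega=2\alpha,\qquad S=2\alpha+1,\qquad n=\omega^S,\qquad V=\omega^n.$$
Slot $s\in\{0,\dots,S-1\}$ has supply $\omega^{S-s-1}V$. Regions $1,\dots,n$ follow in order, and region $i$ consists of $V/\omega^i$ slots with supply $\omega^i$. A job of class $i$ has length 1 and width $\omega^i$, and is due at the end of region $i$. It cannot run in an earlier region, because $\alpha\omega^{i-1}<\omega^i$.

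Initially all classes are *active*. At slot $s<S$ there are $\omega^{S-s}$ active classes, and the adversary releases a batch of total width $V$ for each. In this slot the algorithm runs width at most $\alpha\omega^{S-s-1}V$, which is half of the newly released width. So the average unfinished width of an active class grows by at least $V/2$. The adversary then keeps active the $\omega^{S-s-1}$ of these classes with the most unfinished width.

After slot $S-1$, the last active class has unfinished width at least $SV/2>\alpha V$. Its region offers only $\alpha V$, so the algorithm fails.

The instance is green. At slot $s$, OPT runs the new batches of the classes that stay active. It runs each other new batch in the region of its class, which happens at most once per class.

All windows have length at most $S+V\le2V$. An $\alpha$-green algorithm can therefore exist only if $W<2V$. This implies $\log\log W=O(\alpha\log 2\alpha)$, and the second term follows. ∎

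Randomization, which drives the approach of [1], does not lower any of these thresholds.

**Corollary 1.** *The lower bounds on $\alpha$ in Theorems 1, 2 and 4 hold, under the same restrictions, for every randomized algorithm whose expected loss against an oblivious adversary is at most $c\cdot\mathrm{loss}(\mathrm{OPT})+c'$ for some constants $c,c'$.*

*Proof.* Consider an $\alpha$ ruled out by one of the three proofs. Its adversary chooses from a finite family of green instances, and every deterministic algorithm fails on some member. Loads are integers and prices are at least 1, so the loss of a failure is bounded below by a positive constant. Concatenate many independent, uniformly chosen members on disjoint time ranges. Once the coins and all other members are fixed, the algorithm acts deterministically on the remaining member. Its expected loss therefore grows linearly with the number of members, while OPT's loss stays zero. ∎

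## III. Performance on Arbitrary Workloads

We now drop the assumption that the instance is green. A *length class* is a set of jobs with lengths in $[2^u,2^{u+1})$. Let $\lambda\le1+\log P$ be the number of length classes that occur. For jobs of equal length, $\lambda=1$.

**Theorem 5.** *For every $0<\varepsilon\le1$, there is a deterministic online algorithm with forecast $2W$ and augmentation*
$$\alpha=O\big(\lambda(\log P+\log\log W)+\log(\kappa/\varepsilon)\big)$$
*whose loss on every instance is at most $(1+\varepsilon)Z$, where $Z$ is OPT's loss. Equivalently, its net profit falls short of OPT's by at most $\varepsilon Z$. The algorithm solves NP-hard feasibility problems, and no bound on its running time is claimed.*

An arriving job is *admitted* if it and the previously admitted jobs of its length class have an offline schedule with load at most $14g$. Otherwise it is *diverted*. The admitted jobs of a class form a green instance for the supply $14g$, and we give them to their own copy of Pool-Fit. Together these copies use at most $14\lambda\alpha_0g$, where $\alpha_0$ is the factor in Theorem 3. The diverted jobs are handled in the proof of Theorem 5.

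**Lemma 4.** *The diverted jobs have total area at most $4PZ$.*

*Proof.* Call a job *bad* if OPT rejects it or runs it through a slot $t$ whose load exceeds $2g(t)$. Call the other jobs *good*. In such a slot, OPT's bill is at least half the load, and the jobs running there have area at most $P$ times the load. Since also $\beta\ge1$, the bad jobs have area at most $2PZ$. In their OPT placements, the good jobs have load at most $2g$.

Fix a length class $[2^u,2^{u+1})$. Among the schedules of all its admitted jobs with load at most $14g$, choose one that puts as many good jobs as possible in their OPT placements. Call the other admitted good jobs *displaced*. Within this class, define:

- $\mathcal X$, the displaced jobs together with the admitted bad jobs;
- $\mathcal Y$, the displaced jobs together with the diverted good jobs.

Call a slot $t$ *hot* if $\mathcal X$ has load above $12g(t)$ there in the chosen schedule.

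The OPT placement of every $j\in\mathcal Y$ contains a hot slot. Otherwise we could put $j$ there and keep the load within $12g+2g$. For a displaced job this contradicts the choice of schedule. For a diverted job it contradicts the failure of the admission test.

Cut time into segments of $2^u$ slots. In a segment that has hot slots, let $t^*$ be a hot slot of largest supply. A placement from this class that meets the segment contains its first or last slot. So if it contains a hot slot of the segment, it contains the first or last hot slot. The jobs of $\mathcal Y$ whose OPT placements do so have total width at most $4g(t^*)$. This is less than a third of the load of $\mathcal X$ at $t^*$.

Each job of $\mathcal X$ meets at most three segments. Summing over segments shows that $\mathcal Y$ has no more total width than $\mathcal X$. After cancelling the displaced jobs, the diverted good jobs have no more width than the admitted bad jobs, and so at most twice their area. Over all classes, the diverted area is therefore at most twice the bad area. ∎

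*Proof of Theorem 5.* Let $m=\lceil\log(4P\kappa/\varepsilon)\rceil$, and reserve the supply $(m+1)g$ for the diverted jobs. The total augmentation is then $14\lambda\alpha_0+m+1$, as claimed.

For each slot define a convex function $f_t$ with $f_t(0)=0$. Its slope is $2^{u-m}B_t$ on $[ug(t),(u+1)g(t)]$ for $0\le u<m$, and $B_t$ from $mg(t)$ onward. Shifting the argument by $g(t)$ at most doubles the slope, so
$$f_t(x+g(t))\le2f_t(x)+2^{-m}B_tg(t).\tag{4}$$

We evaluate $f_t$ at the load of the diverted jobs. Each diverted job takes the placement that least increases $\sum_tf_t$. It is rejected instead if this increase exceeds its revenue.

Let $x_t$ be the final load of the diverted jobs, and let $\rho$ be the revenue of those rejected. Let $o_t$ and $\rho^*$ be the same quantities for the diverted jobs in OPT's schedule. Put $e_t=\min\{o_t,g(t)\}$. Comparing each greedy choice with OPT's choice and using convexity, we obtain
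$$\begin{aligned}\rho+\sum_tf_t(x_t)&\le\rho^*+\sum_t\big[f_t(x_t+o_t)-f_t(x_t)\big]\\&\le Z+\sum_t\big[f_t(x_t+e_t)-f_t(x_t)\big].\end{aligned}\tag{5}$$
The second step holds because the slope of $f_t$ is at most $B_t$, and $\rho^*+\sum_tB_t(o_t-e_t)\le Z$.

Let $\bar x_t=\min\{x_t,(m+1)g(t)\}$. We claim that
$$f_t(x_t+e_t)-f_t(x_t)\le f_t(\bar x_t)+2^{-m}B_te_t.\tag{6}$$
This is trivial if $g(t)=0$, so assume $g(t)>0$. If $x_t=\bar x_t$, convexity and (4) bound the left side by $\frac{e_t}{g(t)}\big(f_t(x_t)+2^{-m}B_tg(t)\big)$, which gives (6). If $x_t>\bar x_t$, the left side is at most $B_tg(t)\le f_t((m+1)g(t))$, and (6) again holds.

The algorithm's bill in slot $t$ is at most $B_t(x_t-\bar x_t)=f_t(x_t)-f_t(\bar x_t)$. Moreover, $\sum_te_t\le4PZ$ by Lemma 4. Combining (5) and (6), the algorithm's loss is at most
$$Z+2^{-m}\kappa\cdot4PZ\le(1+\varepsilon)Z.\qquad∎$$

## IV. Conclusions

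Given plentiful machines, deferred start times and an exact forecast of $2W$ slots, a supply enlarged by $O(\log P+\log\log W)$ keeps an online scheduler fully green whenever a clairvoyant one can be. This factor is optimal up to $O(\log\log\log W)$, even for randomized algorithms. Fixing start times on arrival, or halving the forecast relative to the windows, makes the dependence on $W$ exponentially worse.

Two gaps remain. We have not removed the triple logarithm between Theorems 3 and 4, and we do not know whether the factor $\lambda$ in Theorem 5 is necessary. Our constants are large, so the results describe growth rates and do not give practical array sizes.

## References

[1] H. Wang, J. X. Zhang, B. Yang and F. Li, "Randomization improving online time-sensitive revenue maximization for green data centers," arXiv:1509.03699, 2015.

[2] Í. Goiri et al., "GreenSlot: Scheduling energy consumption in green datacenters," in *Proc. SC*, 2011.

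[3] H. Wang, J. X. Zhang and F. Li, "On time-sensitive revenue management and energy scheduling in green data centers," arXiv:1404.4865, 2014.

[4] A. Murhekar et al., "Non-preemptive throughput maximization under time-varying capacity," preprint, 2025.

[5] C. Chen, R. Dabas, S. Khuller and E. Rivkin, "Pre-emptive carbon aware scheduling for edge workloads," arXiv:2610.29945, 2026.

[6] B. Saha, "Renting a cloud," in *Proc. FSTTCS*, 2013.

[7] F.-H. Liu, H.-H. Liu and P. W. H. Wong, "Non-preemptive scheduling in a smart grid model and its implications on machine minimization," arXiv:1602.06659, 2016.

[8] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin and O. Waarts, "On-line routing of virtual circuits with applications to load balancing and machine scheduling," *J. ACM*, vol. 44, 1997.

[9] Y. Azar, B. Kalyanasundaram, S. Plotkin, K. Pruhs and O. Waarts, "On-line load balancing of temporary tasks," *J. Algorithms*, vol. 22, 1997.

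[10] P. Bonsma, J. Schulz and A. Wiese, "A constant-factor approximation algorithm for unsplittable flow on paths," *SIAM J. Comput.*, vol. 43, 2014.

[11] E. G. Coffman, M. R. Garey, D. S. Johnson and R. E. Tarjan, "Performance bounds for level-oriented two-dimensional packing algorithms," *SIAM J. Comput.*, vol. 9, 1980.

[12] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Machine Learning*, vol. 32, 1998.

[13] G. Ding and B. Oporowski, "Some results on tree decomposition of graphs," *J. Graph Theory*, vol. 20, 1995.

[14] Y. Azar, J. Naor and R. Rom, "The competitiveness of on-line assignments," *J. Algorithms*, vol. 18, 1995.
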